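# Generality's Price Below the Cost of Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Chen, Jain, Merkle, and Royer showed that a device which learns everything computable in slightly more than $n^k\log n$ time must, on some finite set, converge to a program that does not run in $O(n^k)$ time. Their logarithm pays for tape reduction, and the optimal on-line tape reduction lowers it only to $\log n/\log\log n$. This paper lowers it to $(\log n)^\varepsilon$ for every $\varepsilon>0$. More generally, for every smooth polynomially bounded $T$, each learner of $\mathrm{DTIME}(T)$ converges on some finite set to a program that takes more than $T/(\log n)^\varepsilon$ steps infinitely often and $\Omega(T\log\log n/\log n)$ steps almost everywhere. The learner need not be computable: the oracles that permit an escape are exactly the high ones. There are also results for behaviorally correct learning and for nondeterministic linear time.

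*Key words:* Inductive inference; Time hierarchies; High degrees

## 1 Introduction

Let $\mathcal C_0=\mathrm{DTIME}(n)$ and $\mathcal C_1=\mathrm{DTIME}(n(\log n)^{1/100})$. By Gold's method of enumeration [10], some device learns $\mathcal C_0$ in the limit and conjectures only linear-time programs. Now suppose a device $\mathbf M$ learns $\mathcal C_1$. Our main theorem (Theorem 7 in §4) implies that there is a *finite* set on which the final program of $\mathbf M$ does not run in linear time. This is so even if final programs may make finitely many errors, and even if $\mathbf M$ has an arbitrary non-high oracle.

Deficiencies of this kind were studied by Case, Chen, Jain, Merkle, and Royer [4]. Their Theorem 28 concerns a computable learner of the functions computable in time $O(n^k(\log n)s(n))$, where $s$ is unbounded and may grow very slowly. It gives a finite set whose learned program exceeds each bound $a(n+1)^k$ almost everywhere. The proof simulates the learner's conjectures on a fixed number of tapes, at the logarithmic cost of Hennie and Stearns [12]. Okechukwu [15] has recently reduced this cost to $\log n/\log\log n$, which improves the theorem accordingly. He also proved that no on-line simulation does better.

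For closer pairs of classes, such as the one above, there is the sufficient condition of [4, Theorem 14]. As applied in [4, Corollary 16], it makes the final program exceed one prescribed bound on a prescribed finite number of inputs. That leaves open whether the program runs in $O(n^k)$ time.

Theorem 7 gives, for each learner of $\mathrm{DTIME}(T)$, a single finite set whose final program has three deficiencies:

(a) it takes more than $T/(\log n)^\varepsilon$ steps infinitely often;

(b) it takes $\Omega(T\log\log n/\log n)$ steps almost everywhere;

(c) it takes $\Omega(T)$ steps almost everywhere, unless it has more than a prescribed number of tapes.

Part (b) contains [4, Theorem 28], and its factor is the one supplied by [15]. Part (c) corresponds to Fürer's tight hierarchy for a fixed number of tapes [8]. The principal advances are part (a) and the extension of all three parts to non-high oracles.

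Both advances come with limits, given in §7. Every high oracle lets a learner use table look-up on all finite sets. Adleman and Blum [1] showed that the high oracles are exactly those with which all recursive functions can be learned (see also [7]). So avoiding the price takes as much oracle power as learning every recursive function. Also, replacing $(\log n)^\varepsilon$ by a factor $(\log n)^{o(1)}$ would yield a time hierarchy theorem tighter than any known to us.

That $\mathcal C_0\ne\mathcal C_1$ is a known consequence of the padding method of Ruby and Fischer [19]; compare [15, §8]. That method amplifies a supposed collapse of classes. Here there is no collapse to amplify, since the learner is supposed efficient only on finite sets, and those are easy anyway. Instead we feed the learner a bounded sequence of sets, each built from its final program for the previous one. An efficient learner keeps these sets finite, while each of them predicts the first set further ahead than its predecessor did. After enough rounds this yields a $\Pi_2$ test for a $\Sigma_2$-complete property. That last step follows the $\Sigma_2$-inseparability arguments of Royer and Case [18] and of [4]. The diagonalization tool in §3 combines Blum's cancellation [2] with looking back [14], in the manner of the almost-everywhere hierarchy theorem [9].

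Two further results use the same tools. Theorem 9 in §5 strengthens [4, Theorems 27 and 29], on behaviorally correct learning. In the latter theorem, "infinitely many inputs" becomes "all inputs outside a set of density zero", and the number of errors may grow at any recursive rate. Theorem 11 in §6 concerns $\mathrm{DTIME}(n)$ and $\mathrm{NTIME}(n)$, where the larger class has no extra time at all. It is an unconditional, infinitely-often analogue of [4, Corollary 18].

We do not prove (a) almost everywhere, nor for behaviorally correct learners. Both questions remain open.

## 2 Conventions and notation

*Strings and sets.* As in [4], numbers are identified with their dyadic representations over $\{\mathbf 0,\mathbf 1\}$, and $|x|$ is the length of $x$. The pairing function $\langle\cdot,\cdot\rangle$ and its projections $\pi_0,\pi_1$ are linear-time computable. Sets are identified with their characteristic functions. $\mathcal Z^*$ is the class of finite sets and $co\mathcal Z^*$ that of cofinite sets. We write $X\subseteq^*Y$ when $X-Y$ is finite. We write $f=^mg$ when $f$ and $g$ differ on at most $m$ arguments, and $f=^*g$ when they differ on finitely many. "Almost all" means all but finitely many. The set $[y,y+w)=\{y,\dots,y+w-1\}$ is a *window of width* $w$.

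*Logarithms.* Let $\log n=\lfloor\log_2\max(n,2)\rfloor$. Let $\lambda(n)$ be the least $m\ge2$ with $m^m\ge n$. Then $\lambda$ is recursive and nondecreasing, and $\lambda(n)=\Theta(\log n/\log\log n)$.

*Programs.* A program is a deterministic Turing machine with a read-only input tape, a write-only output tape, and finitely many work tapes. It is a *$K$-tape* program if it has at most $K$ work tapes. Program $p$ computes $\varphi_p$, and its run time on $x$ is $\Phi_p(x)\in\{1,2,\dots,\infty\}$. It *rejects* $x$ if $\varphi_p(x)=0$. $\mathrm{DTIME}(T)$ and $\mathrm{NTIME}(T)$ allow $O(T(n))$ steps and any number of tapes.

*Time bounds.* A positive function $T\colon\mathbb N\to\mathbb N$ is *smooth* if:

(S1) $T(n)/(n+1)$ is nondecreasing and unbounded;

(S2) $T(2n)=O(T(n))$;

(S3) the binary numeral for $T(n)$ can be computed from $\mathbf 0^n$ in $O(n+1)$ steps.

For example, $(n+1)^k\lceil(\log n)^\delta\rceil$ is smooth for each integer $k\ge1$ and rational $\delta>0$. A smooth $T$ is nondecreasing and polynomially bounded, so $\lambda(T(n))=O(\lambda(n))$.

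*Identification criteria.* An inductive inference machine (IIM) $\mathbf M$ is a partial recursive map from initial segments $f|_n=f(0),\dots,f(n-1)$ to programs. An *$A$-recursive* IIM may consult the oracle $A$. We write $\mathbf M(f)=p$ if $\mathbf M(f|_n)=p$ for almost all $n$.

$\mathbf M$ *EX-identifies* $f$ if $\mathbf M(f)$ exists and computes $f$. It *$\mathrm{EX}^*$-identifies* $f$ if $\mathbf M(f)$ exists and $\varphi_{\mathbf M(f)}=^*f$. For $b\colon\mathbb N\to\mathbb N$, it *$\mathrm{BC}^b$-identifies* $f$ if, for almost all $n$, $\mathbf M(f|_n)$ is defined and $\varphi_{\mathbf M(f|_n)}=^{b(n)}f$. Constant $b$ gives the criteria $\mathrm{BC}^m$ of Case and Smith [5]. A class is identified when each of its members is.

*Oracles.* $W_e$ is the $e$-th r.e. set. The set $\mathrm{Fin}=\{e\mid W_e\text{ is finite}\}$ is $\Sigma_2$-complete [17]. A set $A$ is *high* if $\emptyset''\le_TA'$, or equivalently $\mathrm{Fin}\le_TA'$. We do not require $A\le_T\emptyset'$. By Post's theorem, $A$ is high whenever $\mathrm{Fin}\in\Pi_2^A$.

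## 3 Diagonalization and structural tools

The first two tools are known simulations.

**Proposition 1 (Tape reduction, [15, Theorem 1.1]).** *From a program $p$ one can compute a 2-tape program $\hat p$ with $\varphi_{\hat p}=\varphi_p$ such that, for some constant $c_p$ and all $x$ on which $p$ halts,*
$$\Phi_{\hat p}(x)\le c_p\,\Phi_p(x)\,\lambda(\Phi_p(x)).$$

The cited theorem simulates $t$ rounds of $k$ tapes on-line, on two tapes, in $O(t\log t/\log\log t)$ steps, without being given $t$. The simulator is constructed explicitly from $k$ and the alphabet. To obtain $\hat p$, let the finite control of $p$, with its input and output tapes, issue the commands. If one uses [12] instead, everything below holds with $\log$ in place of $\lambda$. In particular, Theorem 7(a) does not depend on [15].

**Proposition 2 (Universal machines).** *In both parts, $c_q$ is a constant independent of $x$.*

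(a) *For each $K$ there is a machine $U_K$ that, given a $K$-tape program $q$ and an input $x$, simulates $q$ on $x$ within $c_q(\Phi_q(x)+|x|+1)$ steps.*

(b) *There is a nondeterministic machine $U$ that, given any program $q$ and an input $x$, has a halting path if and only if $q$ rejects $x$. In that case it has one of length at most $c_q(\Phi_q(x)+|x|+1)$.*

Part (a) is step-by-step interpretation, with one tape for each tape of $q$. Part (b) is the method of Book, Greibach, and Wegbreit [3]: guess the sequence of transitions, then check it one tape at a time.

The next lemma carries out all of our diagonalizations. Think of $i$ as a requirement, and of a halting computation of $V$ on $(i,w,y)$ as a request to put $[y,y+w)$ into the set being built.

**Lemma 3.** *Suppose $T$ is smooth and $V$ is a deterministic multi-tape machine with inputs $(i,w,y)$, where $w\ge1$. Let $v(i,w,y)$ be its run time. Then there are sets $H$ and $I$ such that:*

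(a) *$H\in\mathrm{DTIME}(T)$, and a decision procedure for $H$ can be computed from $V$.*

(b) *If $I$ is finite, so is $H$.*

(c) *For each $i\in I$, there are $w$ and $y$ with $v(i,w,y)<\infty$ and $[y,y+w)\subseteq H$.*

(d) *If $\liminf_{y\to\infty}v(i,w,y)/T(|y|)=0$ for some $w$, then $i\in I$.*

*The same holds for nondeterministic $V$, with $v$ the length of a shortest halting path and with $\mathrm{NTIME}(T)$ in (a).*

**Proof.** *Terminology:* A triple $(i,w,y)$ is *timely* if
$$\max\bigl(v(i,w,y),\,|y|+1\bigr)\le T(|y|)/4^{i+w}.$$
Timeliness is decidable. Let $I$ be the set of first entries of timely triples. Part (d) follows from (S1).

Let $S$ be a deterministic machine that, on input $i$, searches for a timely triple $(i,w,y)$. On finding one, it idles for $|y|+1$ steps and halts. Let $H$ be the union of the windows $[y,y+w)$ over all timely $(i,w,y)$ such that $S$ on input $i$ does not halt within $|y|$ steps.

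For $i\in I$, the triple found by $S$ contributes its window, which gives (c). Only members of $I$ contribute. For each of them the run time of $S$ bounds $|y|$, and timeliness then bounds $w$. This gives (b).

For (a), let $|x|=n$. If $(i,w,y)$ is timely and $x\in[y,y+w)$, then $|y|\le n$, so by (S1),
$$4^{i+w}\le T(n)/(n+1).\tag{1}$$
To decide whether $x\in H$, run through the pairs $(i,w)$ satisfying (1). For each, run through the at most $w$ numbers $y$ with $x\in[y,y+w)$. Note that $i,w=O(\log n)$. Forming one triple, computing $T(|y|)$, and running $S$ for $|y|$ steps take $O(n+1)$ steps. Testing timeliness, with $V$ run under a binary countdown, takes $O(n+1+T(n)/4^{i+w})$ steps, including clearing the tapes. By (1), the cost of the triple is therefore $O(T(n)/4^{i+w})$. Since $\sum_{i,w}w4^{-i-w}$ converges, the total is $O(T(n))$. The construction is effective in $V$.

For nondeterministic $V$, guess a path of $V$ in each test of timeliness, and accept if some triple is found to contribute $x$. $\square$

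**Definition 4.** A program *respects* $H$ if it rejects only finitely many members of $H$. A program $p$ is *$t$-quick* if, for each integer $a\ge1$, it rejects infinitely many $x$ with $a\,\Phi_p(x)\le t(|x|)$. $\diamond$

For recursive, rational-valued $t$, being $t$-quick is a $\Pi_2$ property. If $\varphi_p=^*F$ and $H\subseteq F$, then $p$ respects $H$.

**Proposition 5.** *Suppose $T$ is smooth and $K\ge2$. There is a uniformly recursive family of sets $H_e\in\mathrm{DTIME}(T)$ such that:*

(a) *If $W_e$ is finite, so is $H_e$.*

(b) *If $W_e$ is infinite, then no $T$-quick $K$-tape program respects $H_e$, and no $(T/\lambda)$-quick program respects $H_e$.*

**Proof.** Let $q_0,q_1,\dots$ be an effective list of the $K$-tape programs in which each occurs infinitely often. On input $(i,w,y)$, the machine $V_e$ first enumerates $W_e$ until $i+1$ distinct elements have appeared. It then runs $U_K$ on $(q_i,y)$, and halts if and only if $y\ge i$ and $q_i$ rejects $y$. Let $H_e$ and $I_e$ be the sets that Lemma 3 gives for $V_e$.

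If $W_e$ is finite, then $I_e$ is finite by Lemma 3(c). Hence $H_e$ is finite.

Suppose $W_e$ is infinite and $q$ is a $T$-quick $K$-tape program. Fix $i$ with $q_i=q$. For the $y\ge i$ that $q$ rejects, $v(i,1,y)=O(\Phi_q(y)+|y|+1)$. So $i\in I_e$ by (S1) and Lemma 3(d). By Lemma 3(c), $q$ rejects some $y\ge i$ in $H_e$. As $i$ can be arbitrarily large, $q$ does not respect $H_e$.

Finally, suppose $p$ is $(T/\lambda)$-quick. If $a\,\Phi_p(x)\le T(|x|)/\lambda(|x|)$, then $\lambda(\Phi_p(x))=O(\lambda(|x|))$. Thus $\Phi_{\hat p}(x)\le C\,T(|x|)/a$, with $C$ independent of $a$ and $x$. So $\hat p$ is a $T$-quick 2-tape program, and neither it nor $p$ respects $H_e$. $\square$

The last tool is one round of looking ahead. *Notation:* $\nu^r$ is the $r$-fold iterate of $\nu$.

**Lemma 6 (Looking ahead).** *Suppose $T$ is smooth and $\varepsilon>0$. There are a strictly increasing recursive $\nu$ and an $r\ge1$ for which the following hold, where*
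$$L(p)=\{\,\mathbf 0^n\mid p\text{ does not reject }\mathbf 0^{\nu(n)}\text{ within }T(n)\text{ steps}\,\}.$$

(a) *Each $L(p)$ is in $\mathrm{DTIME}(T)$, and $L(p)$ is recursive uniformly in $p$.*

(b) *If $p$ rejects $\mathbf 0^n$ within $T(n)/(\log n)^\varepsilon$ steps for almost all $n$, then $L(p)$ is finite.*

(c) *If $p$ respects $F$, then for almost all $n$, $\mathbf 0^{\nu(n)}\in F$ implies $\mathbf 0^n\in L(p)$.*

(d) *Suppose $F\in\mathrm{DTIME}(T)$ and $\mathbf 0^n\notin F$ for infinitely many $n$. Then some $T$-quick 5-tape program rejects exactly the strings $\mathbf 0^{\nu^r(n)}$ with $\mathbf 0^n\notin F$.*

**Proof.** Choose an integer $d\ge1$ with $T(2n)\le2^dT(n)$ for all $n$. Then $T(mn)\le(2m)^dT(n)$ for all $m\ge1$. Choose an integer $u>d/\varepsilon$, and put
$$g(n)=\lfloor(\log n)^{1/u}\rfloor,\qquad \nu(n)=n\,g(n),\qquad r=2u.$$

*Part (a).* Within $T(n)$ steps, $p$ scans at most the first $T(n)+1$ cells of its input. Write that much of $\mathbf 0^{\nu(n)}$ on a new tape, and run $p$ under a countdown. The tapes of $p$ are all kept, so no tape reduction is needed.

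*Part (b).* For large $n$,
$$T(\nu(n))\le2^d(\log n)^{d/u}\,T(n)\le(\log\nu(n))^\varepsilon\,T(n).$$
So for large $n$, $p$ rejects $\mathbf 0^{\nu(n)}$ within $T(n)$ steps.

*Part (c).* Each exceptional $n$ gives a different member of $F$ that $p$ rejects.

*Part (d).* Let $N=\nu^r(n)$. Then $N\ge n\,g(n)^r\ge2^{-r}n(\log n)^2$, and $N\le n^2$ for large $n$. Hence, by (S1),
$$T(n)\le\frac{n+1}{N+1}\,T(N)=O\!\left(\frac{T(N)}{(\log N)^2}\right).\tag{2}$$

Let $p$ decide $F$ in $O(T)$ steps. The required program checks that its input has the form $\mathbf 0^N$, while counting $N$ in binary on one work tape. On a second tape it looks for $n$ with $\nu^r(n)=N$ by binary search, which takes time polynomial in $\log N$. If the check or the search fails, it outputs 1. Otherwise it writes $\mathbf 0^n$ on a third tape and runs $\hat p$ on that string, using two more tapes. By (2) and (S1), its run time on $\mathbf 0^N$ is
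$$O\bigl(N+T(n)\lambda(T(n))\bigr)=O\bigl(N+T(N)/\log N\bigr)=o(T(N)).$$
It rejects infinitely many such strings, so it is $T$-quick. $\square$

## 4 Negative results for $\mathrm{EX}^*$

Here is the main theorem.

**Theorem 7.** *Suppose $T$ is smooth, $\varepsilon>0$, $K\ge1$, and $A$ is not high. Suppose $\mathbf M$ is an $A$-recursive IIM that $\mathrm{EX}^*$-identifies $\mathrm{DTIME}(T)$. Then there are an $f\in\mathcal Z^*$ and a $c>0$ such that $p=\mathbf M(f)$ satisfies all of the following.*

(a) *For infinitely many $n$, $\ \Phi_p(\mathbf 0^n)>T(n)/(\log n)^\varepsilon$.*

(b) *For almost all $x$, $\ \Phi_p(x)>c\,T(|x|)/\lambda(|x|)$.*

(c) *If $p$ is a $K$-tape program, then for almost all $x$, $\ \Phi_p(x)>c\,T(|x|)$.*

**Corollary 8.** *Suppose $k\ge1$, $\varepsilon>0$, and $A$ is not high. If an $A$-recursive IIM $\mathbf M$ $\mathrm{EX}^*$-identifies $\mathrm{DTIME}(n^k(\log n)^\varepsilon)$, then for some $f\in\mathcal Z^*$ and infinitely many $n$,*
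$$\Phi_{\mathbf M(f)}(\mathbf 0^n)>n^k(\log n)^{\varepsilon/2}.$$
*In particular, $\mathbf M(f)$ does not run in $O(n^k)$ time.*

*Interpretation.* Take $T(n)=(n+1)^k\log n$. Every learner covered by [4, Theorem 28] identifies $\mathrm{DTIME}(T)$. That theorem gives a finite set whose final program takes $\omega(n^k)$ steps almost everywhere. Theorem 7 gives one whose final program takes $\Omega(n^k\log\log n)$ steps almost everywhere and more than $n^k(\log n)^{1-\varepsilon}$ steps infinitely often. Learning by enumeration yields $O(n^k\log n)$-time programs for all of $\mathrm{DTIME}(T)$. So the exponent of the logarithm is within $\varepsilon$ of the best possible.

**Proof (of Theorem 7).** Increasing $K$ strengthens the statement, so assume $K\ge5$. Take the sets $H_e$ from Proposition 5, and take $\nu$, $r$, and $L$ from Lemma 6. Let
$$G=\{\,p\mid p\text{ is }(T/\lambda)\text{-quick, or }p\text{ is a }T\text{-quick }K\text{-tape program}\,\}.$$
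This is a $\Pi_2$ set. Suppose that no $f$ and $c$ satisfy the conclusion. We show that $A$ is high.

*Claim 1:* If $F$ is finite and $p=\mathbf M(F)\notin G$, then $L(p)$ is finite.

*Proof:* Since $\varphi_p=^*F$, the program $p$ rejects almost all inputs. As $p\notin G$, it satisfies (b) and (c) for some $c>0$. By our supposition it then fails (a). Lemma 6(b) gives the claim.

For each $e$, define sets $F_0,\dots,F_r$ and programs $p_0,\dots,p_{r-1}$ by
$$F_0=H_e,\qquad p_i=\mathbf M(F_i),\qquad F_{i+1}=H_e\cup L(p_i).\tag{3}$$
By Lemma 6(a), each $F_i$ is in $\mathrm{DTIME}(T)$. So each $p_i$ exists, and $\varphi_{p_i}=^*F_i$. Let $Q(e)$ be the statement
$$p_i\in G\text{ for some }i<r,\quad\text{or}\quad\mathbf 0^n\notin F_r\text{ for infinitely many }n.\tag{4}$$

*Claim 2:* If $W_e$ is finite, then $Q(e)$ holds.

*Proof:* Here $H_e$ is finite. Suppose no $p_i$ is in $G$. By Claim 1 and induction on $i$, every $F_i$ is finite. Then the second alternative in (4) holds.

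*Claim 3:* If $W_e$ is infinite, then $Q(e)$ fails.

*Proof:* Each $p_i$ respects $F_i$, and hence $H_e$. By Proposition 5(b), no $p_i$ is in $G$.

By Lemma 6(c), for each $i<r$ and almost all $m$, $\mathbf 0^{\nu(m)}\in F_i$ implies $\mathbf 0^m\in F_{i+1}$. Apply this with $m=\nu^{r-i-1}(n)$ for $i=0,\dots,r-1$. It follows that, for almost all $n$,
$$\mathbf 0^{\nu^r(n)}\in H_e\implies\mathbf 0^n\in F_r.\tag{5}$$
Suppose $\mathbf 0^n\notin F_r$ for infinitely many $n$. Then Lemma 6(d), applied to $F_r$, gives a $T$-quick 5-tape program. By (5), this program respects $H_e$. That contradicts Proposition 5(b).

*Claim 4:* $Q$ is a $\Pi_2^A$ predicate.

*Proof:* Given $e$ and an *arbitrary* tuple $(p_0,\dots,p_{r-1})$, define $F_0,\dots,F_r$ by the first and last equations of (3). These sets are recursive uniformly in $e$ and the tuple, so (4) is a $\Pi_2$ condition on $e$ and the tuple.

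The sets also lie in $\mathrm{DTIME}(T)$, so $\mathbf M$ converges on each of them. Therefore $\mathbf M(F_i)=p_i$ is equivalent to the $\Sigma_2^A$ condition
$$(\exists m)(\forall n\ge m)(\forall s)\,[\,\text{if }\mathbf M\text{ halts on }F_i|_n\text{ within }s\text{ steps, its output is }p_i\,].$$
Exactly one tuple satisfies this for all $i<r$. So $Q(e)$ says that every tuple either fails one of these $\Sigma_2^A$ conditions or satisfies (4). This is $\Pi_2^A$.

By Claims 2 through 4, $\mathrm{Fin}\in\Pi_2^A$. So $A$ is high, contrary to hypothesis. $\square$

**Proof (of Corollary 8).** Choose a rational $\delta$ with $\varepsilon/2<\delta\le\varepsilon$. Apply Theorem 7(a) to $T(n)=(n+1)^k\lceil(\log n)^\delta\rceil$, with $\delta-\varepsilon/2$ in place of $\varepsilon$. $\square$

The number of tapes may grow in each round of (3). Tape reduction is paid for only once, in Lemma 6(d), after the rounds have together saved a factor of order $(\log n)^2$. This is why the saving in a single round can be far below the cost of simulation.

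## 5 Density results for $\mathrm{BC}^b$

For $m\ge1$, the programs produced by a $\mathrm{BC}^m$-learner can be fast infinitely often [4, Theorem 30]. The next theorem shows that, on some finite set, the fast inputs must be sparse.

**Theorem 9.** *Suppose $T$ is smooth, $b$ is recursive, and $\mathbf M$ is an IIM, without oracle, that $\mathrm{BC}^b$-identifies $\mathrm{DTIME}(T)$. Then there is an $f\in\mathcal Z^*$ such that the following holds for almost all $n$, with $p=\mathbf M(f|_n)$. For each $w\ge1$ there is a $c>0$ such that almost every window of width $w$ contains at most $b(n)$ inputs $x$ with*
$$\Phi_p(x)\le c\,T(|x|)/\lambda(|x|).\tag{6}$$

*Interpretation.* Let $p$ be such a conjecture and let $t=o(T/\lambda)$. The set $\{x\mid\Phi_p(x)\le t(|x|)\}$ has upper density at most $b(n)/w$ for every $w$, so it has density zero. If $b(n)=0$, it is finite. Taking $T(\ell)=(\ell+1)^k\log\ell$ and $t(\ell)=a(\ell+1)^k$ gives [4, Theorem 27] and the strengthening of [4, Theorem 29] announced in §1.

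**Proof.** For each program $d$, define a machine $V_d$ as follows. On input $(n,w,y)$, it computes $\varphi_d|_n$, then $p=\mathbf M(\varphi_d|_n)$, and then $\hat p$ and $b(n)$. In rounds $s=1,2,4,\dots$, it runs $U_2$ for $s$ steps on $(\hat p,x)$ for each $x\in[y,y+w)$. It halts after the first round in which more than $b(n)$ of these inputs are seen to be rejected.

By Lemma 3(a) and the recursion theorem, there is a $d$ such that $\varphi_d$ is the set $H$ that the lemma gives for $V_d$. Let $f=\varphi_d$, and let $I$ and $v$ be as in the lemma. Since $f\in\mathrm{DTIME}(T)$, $\mathbf M$ $\mathrm{BC}^b$-identifies $f$. If $n\in I$, then by Lemma 3(c), $\mathbf M(f|_n)$ rejects more than $b(n)$ members of $f$. Hence $I$ is finite, and so $f\in\mathcal Z^*$.

For almost all $n$, we have $n\notin I$ and $\varphi_p=^{b(n)}f$, where $p=\mathbf M(f|_n)$. Fix such an $n$, and suppose the conclusion fails for some $w$. Then for each $c\in(0,1)$, infinitely many windows $[y,y+w)$ contain more than $b(n)$ inputs satisfying (6). For large $y$, the program $p$ rejects all of these inputs, and they have length at most $|y|+1$. By Propositions 1 and 2(a) and by (S2),
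$$v(n,w,y)\le C\bigl(c\,T(|y|)+|y|+1\bigr)$$
for these $y$, with $C$ independent of $c$ and $y$. Now (S1) and Lemma 3(d) give $n\in I$, a contradiction. $\square$

## 6 A negative result with no extra time

Repeated use of the learner can be combined with indirect arguments other than padding. Here it is combined with the argument by which Paul, Pippenger, Szemerédi, and Trotter [16] separated $\mathrm{DTIME}(n)$ from $\mathrm{NTIME}(n)$. We need Gupta's form of their speed-up theorem. It is stated in terms of alternating machines [6], and we take $\log^*n\ge1$.

**Proposition 10 ([11]).** *$\mathrm{DTIME}(n\log^*n)\subseteq\Sigma_2\mathrm{TIME}(n)$. That is, for each $B\in\mathrm{DTIME}(n\log^*n)$ there are an $a\in\mathbb N$ and a $C\in\mathrm{coNTIME}(n)$ such that, for all $x$,*
$$x\in B\iff(\exists y)\,[\,|y|\le a(|x|+1)\ \text{and}\ \langle x,y\rangle\in C\,].\tag{7}$$

In this section, conjectures are nondeterministic machines, each standing for the set it accepts. Such a machine is *linear-time* if all its paths have length $O(|x|+1)$. $\mathrm{Paths}_p(x)$ is the number of paths of $p$ on $x$. By enumeration, $\mathrm{NTIME}(n)$ can be EX-identified with linear-time conjectures.

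**Theorem 11.** *Suppose $A$ is not high and $m\ge1$. Suppose $\mathbf M$ is an $A$-recursive IIM that $\mathrm{EX}^*$-identifies $\mathrm{NTIME}(n)$ with linear-time nondeterministic conjectures. Then there is an $f\in\mathcal Z^*\cup co\mathcal Z^*$ such that $\mathrm{Paths}_{\mathbf M(f)}(x)>m$ for infinitely many $x$.*

*Interpretation.* Assuming $\mathrm P\ne\mathrm{NP}$, [4, Corollary 18] finds unnecessary nondeterminism on any prescribed finite number of inputs, and [4] asks whether that quantifier can be strengthened. Theorem 11 obtains infinitely many inputs, with no assumption, in the linear-time setting. It does not settle the polynomial-time question.

**Proof.** Let $T(n)=(n+1)\log^*n$, which is smooth. Repeat the construction of Proposition 5 with a list of *all* deterministic programs, with $U$ in place of $U_K$, and with the nondeterministic form of Lemma 3. This gives uniformly recursive sets $H_e\in\mathrm{NTIME}(T)$. If $W_e$ is finite, so is $H_e$. If $W_e$ is infinite, no $T$-quick program respects $H_e$. In the latter case, every $E\in\mathrm{DTIME}(n)$ with $H_e\subseteq^*E$ is cofinite, since otherwise a linear-time program for $E$ would be $T$-quick.

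Suppose no $f$ satisfies the conclusion. For $X\in\mathrm{NTIME}(n)$, let $p=\mathbf M(X)$ and put
$$X^+=\{\,x\mid\mathrm{Paths}_p(x)>m\text{ or }p\text{ accepts }x\,\}.$$
For $X\in\mathrm{coNTIME}(n)$, let $p=\mathbf M(\overline X)$ and put
$$X^\circ=\{\,x\mid\mathrm{Paths}_p(x)>m\text{ or }p\text{ does not accept }x\,\}.$$
In each case the new set is in $\mathrm{DTIME}(n)$, because at most $m+1$ paths need be followed. It contains almost all of $X$. By our supposition, it is finite if $X$ is. With oracle $A'$, a decision procedure for it can be computed from one for $X$.

Given $e$, define
$$X_1=\{\,x\mathbf 1\mathbf 0^{T(|x|)}\mid x\in H_e\,\},\qquad B=\{\,x\mid x\mathbf 1\mathbf 0^{T(|x|)}\in X_1^+\,\}.$$
Then $X_1\in\mathrm{NTIME}(n)$ and $B\in\mathrm{DTIME}(T)$. Search for an $a$ and a linearly clocked nondeterministic machine for $\overline C$ such that (7) holds for all $x$. This is a $\Pi_1$ condition, so $A'$ can carry out the search, and it succeeds by Proposition 10. Put
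$$\begin{aligned}
X_2&=\{\,\langle x,y\rangle\in C\mid |y|\le a(|x|+1)\,\},\\
X_3&=\{\,x\mid(\exists y)\,[\,|y|\le a(|x|+1)\text{ and }\langle x,y\rangle\in X_2^\circ\,]\,\}.
\end{aligned}$$
Then $X_2\in\mathrm{coNTIME}(n)$ and $X_3\in\mathrm{NTIME}(n)$. Let $E=X_3^+$. We have $E\in\mathrm{DTIME}(n)$ and
$$H_e\subseteq^*B\subseteq^*X_3\subseteq^*E.$$

If $W_e$ is finite, then $X_1$, $B$, $X_2$, $X_3$, and $E$ are finite in turn. If $W_e$ is infinite, then $E$ is cofinite. The oracle $A'$ computes a decision procedure for $E$ from $e$. It can then find a point beyond which $E$ is constant, and so tell which case holds. Thus $\mathrm{Fin}\le_TA'$, a contradiction. $\square$

## 7 Positive results

Fix a smooth $T$ and an effective list $\psi_0,\psi_1,\dots$ of clocked $O(T)$-time programs that decide exactly the sets in $\mathrm{DTIME}(T)$. For a 0–1 valued segment $\sigma$, let $e(\sigma)$ be the least $e$ such that $\psi_e$ agrees with $\sigma$. For each $f\in\mathrm{DTIME}(T)$, the sequence $e(f|_n)$ converges to an index for $f$.

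**Proposition 12.** *If $A$ is high, then some $A$-recursive IIM EX-identifies $\mathrm{DTIME}(T)$ and converges on each finite set to a linear-time program with no work tapes.*

**Proof.** The statement that $\psi_e$ decides a finite set is $\Sigma_2$. By the limit lemma, its truth value is the limit of an $A$-recursive approximation. On $\sigma$, consult the approximation for $e(\sigma)$ at stage $|\sigma|$. If it says "finite", output a canonical finite automaton for $\{x\mid\sigma(x)=1\}$. Otherwise output $\psi_{e(\sigma)}$. On each member of the class, the conjectures converge to a correct program of the required kind. $\square$

This learner violates Theorem 7(c) on every finite set. Hence *the conclusion of Theorem 7 holds for all $A$-recursive learners of $\mathrm{DTIME}(T)$ if and only if $A$ is not high.*

**Remark 13.** If $\mathrm{DTIME}(n^kh(n))=\mathrm{DTIME}(n^k)$, then enumeration learns this class with $O(n^k)$-time programs. So extending the last assertion of Corollary 8 to a factor $h$ would prove that these two classes differ. We know of no such separation, for machines with arbitrarily many tapes, when $h(n)=(\log n)^{o(1)}$. $\diamond$

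Finally, Theorem 9 cannot be extended to all non-high oracles. A total function $g$ is *diagonally nonrecursive* if $g(j)\ne\varphi_j(j)$ whenever $\varphi_j(j)$ is defined. Some low sets compute such a function [13]. The construction below adapts the sparse guessing of [4, Theorem 30], and uses the oracle to avoid its one error.

**Theorem 14.** *Suppose $A$ computes a diagonally nonrecursive function. Then there are a constant $a$ and an $A$-recursive IIM $\mathbf M$ that $\mathrm{BC}^0$-identifies $\mathrm{DTIME}(T)$ such that, for each $f\in\mathcal Z^*$ and almost all $n$, infinitely many $x$ satisfy $\Phi_{\mathbf M(f|_n)}(x)\le a(|x|+1)$.*

**Proof.** Let $t_0=1$, $t_{l+1}=2^{t_l}$, and $x_l=\mathbf 0^{t_l}$. The program $P(e,n,z)$ rejects $x_l$ *outright* if $l\ge n$, $\pi_0(l)=z$, and $\psi_e$ rejects each of $x_n,\dots,x_{l-1}$. In all other cases it runs $\psi_e$.

On input $x_l$, the test needs one pass to check the input and count its length. The rest takes time polynomial in $\log|x_l|$, since the earlier $x_j$ have length at most $\log|x_l|$. So there is an $a$, independent of $e$, $n$, and $z$, such that almost all outright rejections by $P(e,n,z)$ take at most $a(|x|+1)$ steps.

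Let $\theta(e,n)=\pi_0(l)$ for the least $l\ge n$, if any, such that $\psi_e$ accepts $x_l$. This function is partial recursive. The program $P(e,n,z)$ can disagree with $\psi_e$ only if $\theta(e,n)$ is defined and equals $z$. By the s-m-n theorem, $A$ computes a total function $z(e,n)$ that differs from $\theta(e,n)$ wherever the latter is defined. Put
$$\mathbf M(\sigma)=P\bigl(e(\sigma),\,|\sigma|,\,z(e(\sigma),|\sigma|)\bigr).$$
This conjecture is equivalent to $\psi_{e(\sigma)}$, so $\mathbf M$ $\mathrm{BC}^0$-identifies the class. If $f$ is finite and $n$ is large, then $\mathbf M(f|_n)$ rejects outright every $x_l$ with $l\ge n$ and $\pi_0(l)=z(e(f|_n),n)$. There are infinitely many such $l$. $\square$

## References

[1] L. Adleman, M. Blum, Inductive inference and unsolvability, Journal of Symbolic Logic 56 (1991) 891–900.

[2] M. Blum, A machine-independent theory of the complexity of recursive functions, Journal of the ACM 14 (1967) 322–336.

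[3] R. Book, S. Greibach, B. Wegbreit, Time- and tape-bounded Turing acceptors and AFLs, Journal of Computer and System Sciences 4 (1970) 606–621.

[4] J. Case, K.-J. Chen, S. Jain, W. Merkle, J. Royer, Generality's price: Inescapable deficiencies in machine-learned programs, Annals of Pure and Applied Logic 139 (2006) 303–326.

[5] J. Case, C. Smith, Comparison of identification criteria for machine inductive inference, Theoretical Computer Science 25 (1983) 193–220.

[6] A. Chandra, D. Kozen, L. Stockmeyer, Alternation, Journal of the ACM 28 (1981) 114–133.

[7] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, F. Stephan, Extremes in the degrees of inferability, Annals of Pure and Applied Logic 66 (1994) 231–276.

[8] M. Fürer, The tight deterministic time hierarchy, in: Proc. 14th ACM Symposium on Theory of Computing, 1982, pp. 8–16.

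[9] J. Geske, D. Huynh, J. Seiferas, A note on almost-everywhere-complex sets and separating deterministic-time-complexity classes, Information and Computation 92 (1991) 97–104.

[10] E. M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[11] S. Gupta, Alternating time versus deterministic time: A separation, Mathematical Systems Theory 29 (1996) 661–672.

[12] F. Hennie, R. Stearns, Two-tape simulation of multitape Turing machines, Journal of the ACM 13 (1966) 533–546.

[13] C. Jockusch, R. Soare, $\Pi^0_1$ classes and degrees of theories, Transactions of the American Mathematical Society 173 (1972) 33–56.

[14] R. Ladner, On the structure of polynomial time reducibility, Journal of the ACM 22 (1975) 155–171.

[15] O. Okechukwu, Online two-tape simulation of multitape Turing machines in $\Theta(T\log T/\log\log T)$ time, arXiv:2612.50605.

[16] W. Paul, N. Pippenger, E. Szemerédi, W. Trotter, On determinism versus non-determinism and related problems, in: Proc. 24th IEEE Symposium on Foundations of Computer Science, 1983, pp. 429–438.

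[17] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[18] J. Royer, J. Case, Subrecursive Programming Systems: Complexity & Succinctness, Birkhäuser, 1994.

[19] S. Ruby, P. Fischer, Translational methods and computational complexity, in: Proc. 6th Symposium on Switching Circuit Theory and Logical Design, 1965, pp. 173–178.
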